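# Nine Currents Determine the Open-Circuit Voltage of Second-Order Thévenin Batteries with Unknown Smooth SOC-Dependent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isothermal Thévenin batteries whose open-circuit voltage (OCV), resistances, and capacitances are all unknown smooth functions of the drawn charge, with time constants that do not cross. The current is piecewise constant and the charge is counted from a common reference. With $n$ RC branches, we prove that the OCV is determined on any charge interval crossed at $2n^2-n+3$ distinct currents. No rest, small current, or knowledge of the initial polarization is needed. For the second-order model this number is nine, and it is optimal: with unknown initial polarization, no eight currents suffice for all batteries. If the whole charge range is covered at nine currents and a generic non-degeneracy condition holds, then all six maps of this model are determined exactly when the record contains two suitably different current jumps. We also give a linear regression for the second-order OCV. Finally, for maps bounded in $C^K$ with $K>2n(n+1)$, separated time constants, and bounded polarization, a voltage error $\varepsilon$ causes an OCV error $O(\varepsilon^{1-2n(n+1)/K})$.

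## I. INTRODUCTION

Battery management systems commonly infer the state of charge (SOC) and the capacity from an equivalent circuit, made of a voltage source, a series resistance, and one or two RC branches [1]. In real cells these elements depend on the SOC, so each is stored as a map. The maps are usually measured in laboratory tests with long rests or very small currents, and they change as the cell ages. One would therefore like to recover them from data recorded under load. The difficulty is that the measured voltage mixes the open-circuit voltage (OCV) with polarization voltages whose dynamics are also unknown.

Existing guarantees concern models with finitely many parameters. Work [2] studies the structural identifiability of circuits with constant elements. Paper [3] establishes local identifiability of a first-order model with a polynomial OCV. Recently, Khennoune, Tran, Dinh, Van Gorp, and Moze [4] estimated the states, the capacity, and the five electrical parameters of a second-order model, with convergence and robustness proofs. Their conditions are read directly from the current, through its rests, jumps, and charge throughput. Their parameters are constant, their RC identification needs rests, and their online estimator needs the OCV map.

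Other methods estimate SOC-dependent elements together with the OCV. Wang and Ferrari [5] eliminate the polarization voltage of a first-order model and fit splines by regularized least squares. Work [6] alternates between an OCV estimate and a linear parameter-varying overpotential model, and [7] fits Gaussian processes in the cumulative charge to field data. An older practice extrapolates constant-current curves to zero current [8]. These methods are supported by simulations and experiments. To our knowledge, no condition on the current is known under which the data determine the maps when their form is left free. Bounds on the number of experiments such as [9] require finitely many parameters, and unknown functions bring ambiguities of their own [10].

We follow the approach of [4] in seeking conditions on features of the current, and use a further feature: *crossing the same charge interval at different currents*. We consider isothermal models with smooth maps and non-crossing time constants, driven by piecewise-constant currents, with a common charge reference. Our results are as follows.

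1. With $n$ branches, $2n^2-n+3$ distinct currents determine the OCV and the total resistance, for every battery and every initial polarization (Theorem 1).
2. With unknown initial polarization, no three currents suffice for all batteries when $n=1$, and no $4n$ currents do when $n\ge2$ (Theorem 2). The exact number is thus **four** for first-order models and **nine** for second-order models. For $n\ge3$ a gap remains.
3. If the whole charge range is covered and a generic non-degeneracy condition holds, then the time constants are determined too. For $n=2$, all six maps are then determined if and only if two jumps differ in charge level or in mean current (Theorem 3).
4. For $n=2$ and exact data, a linear regression returns the OCV on an open dense set of levels, even if it is rank deficient (Theorem 4).
5. Under a priori bounds on smoothness, separation of time constants, and polarization, the OCV is Hölder stable. The exponent tends to one as the smoothness increases (Theorem 5).

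The main tool is a Wronskian-type determinant that is polynomial in the current. Degree counts of this kind were used by Reznick [11] for dependent powers of polynomials and in the study of planar webs with a symmetry [12], [13]. Here the equations are forced, and the constant term of the determinant isolates the OCV error. The lower bound uses the output-zeroing construction of nonlinear control [14].

*Notations.* Smooth means $C^\infty$, and intervals have positive length. A dot denotes a time derivative and a prime a derivative with respect to charge. Products, quotients, and powers of vectors are entrywise. We write $x\cdot z$ for the inner product and $\mathbf 1$ for the vector of ones. For $b\in\mathbb R^m$, let $V(b):=\prod_{i<j}|b_i-b_j|$.

## II. SYSTEM DESCRIPTION AND ANALYSIS

### A. Battery Model

Let $q$ be the charge drawn from a fixed reference state. We call it the *level*, and it lies in a compact interval $J$. A *battery of order $n$* consists of smooth maps $f$, $R_s$, $R_1,\dots,R_n$, $C_1,\dots,C_n$ on $J$, with positive resistances and capacitances. Set $a_i:=1/(R_iC_i)$ and $g_i:=1/C_i$. We require the *rates* $a_i$ to satisfy $a_1<\dots<a_n$ at every level. The model is

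$$
\dot q=u,\qquad \dot v=-a(q)v+g(q)u,\qquad y=f(q)-R_s(q)u-\mathbf 1\cdot v. \tag{1}
$$

Here $u$ is the current, $y$ is the terminal voltage, $v\in\mathbb R^n$ contains the polarization voltages, and $f$ is the OCV. If $Q$ is the capacity, $z_0$ the SOC of the reference state, and $p$ the OCV–SOC map, then $f(q)=p(z_0-q/Q)$. None of $Q$, $z_0$, $p$ is assumed known. The model of [4] is the case $n=2$ with constant resistances and capacitances.

### B. Useful Features of the Current

A *record* consists of finitely many *trips*. On each trip, $u$ is piecewise constant with finitely many pieces, the signals $u$, $q$, $y$ are known, and the initial value of $v$ is unknown. Two batteries are *indistinguishable* on a record if they produce the same $y$ for some choice of their initial polarization voltages.

A piece with $u=0$ is a *rest*, and a piece with $u\ne0$ is a *pass*. A pass *sweeps* an interval $I\subset J$ if $q$ runs through all of $I$ during it. On a pass we use $q$ as the independent variable, so that

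$$
uv'=-av+ug. \tag{2}
$$

Let $M_n:=2n^2-n+3$. In particular, $M_1=4$ and $M_2=9$.

**Assumption 1.** The closed interval $I\subset J$ is swept by $M_n$ passes with pairwise distinct currents $u_1,\dots,u_{M_n}$.

This condition involves only the current and its integral. The interval may be arbitrarily short, and the currents may all have the same sign. The passes may come from one trip with regenerative braking or from different cycles.

## III. IDENTIFICATION RESULTS

### A. Elimination of the Polarization Voltages

Along a pass, the difference of two batteries has the form

$$
uw'=-bw+u\gamma,\qquad e=F-\rho u-\mathbf 1\cdot w, \tag{3}
$$

where $b(q)\in(0,\infty)^m$, $\gamma(q)\in\mathbb R^m$, $F(q)$, and $\rho(q)$ are smooth and independent of the pass. Starting from $c_0:=\mathbf 1$ and $h_0:=F-\rho u$, define

$$
c_{j+1}:=uc_j'-bc_j,\qquad h_{j+1}:=uh_j'-u\,c_j\cdot\gamma. \tag{4}
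$$

These are polynomials in $u$ with coefficients smooth in $q$. Let $\Delta(q,u)$ be the determinant with rows $(c_j^\top,h_j)$, $j=0,\dots,m$. Let $W(q,u)$ be the determinant with rows $c_0^\top,\dots,c_{m-1}^\top$.

**Lemma 1.** The following statements hold.

(i) Every solution of (3) satisfies $h_j=c_j\cdot w+u^je^{(j)}$ for all $j\ge0$.

(ii) The degrees of $\Delta$ and $W$ in $u$ are at most $m(m-1)/2+2$. Moreover,

$$
|\Delta(q,0)|=|F|\,V(b)\prod_l b_l,\qquad |W(q,0)|=V(b). \tag{5}
$$

(iii) Suppose that $\Delta\equiv0$ and that $V(b)$ does not vanish. Where $W\ne0$, let $\omega(q,u)$ solve $c_j\cdot\omega=h_j$, $j=0,\dots,m-1$. Then $\omega$ is rational in $u$ and satisfies $u\omega'=-b\omega+u\gamma$. Every solution of (3) with $e\equiv0$ equals $\omega$ where $W\neq0$. The Taylor series of $\omega_l$ at $u=0$ is

$$
\sum_{j\ge0}(-1)^ju^{j+1}\Big(\frac1{b_l}\frac{d}{dq}\Big)^j\frac{\gamma_l}{b_l}. \tag{6}
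$$

*Proof.* Statement (i) holds for $j=0$. Applying $u\,d/dq$ and using (3) and (4) gives the induction step.

By (4), $c_0$ has degree zero, $\deg c_j\le j-1$ for $j\ge1$, and $\deg h_j\le j+1$. The columns of $\Delta$ formed by the $c_j$ therefore have row degrees at most $0,0,1,\dots,m-1$. The last column exceeds these by at most two. This gives the degree bounds. At $u=0$ we have $c_j=(-b)^j$, $h_0=F$, and $h_j=0$ for $j\ge1$. Expansion along the last column and the Vandermonde formula give (5).

For (iii), rationality follows from Cramer's rule. Since $\Delta=W\,(h_m-c_m\cdot\omega)$, the equation $c_j\cdot\omega=h_j$ also holds for $j=m$. Applying $u\,d/dq$ to equation $j$ and subtracting equation $j+1$ yields

$$
c_j\cdot(u\omega'+b\omega-u\gamma)=0,\qquad j=0,\dots,m-1.
$$

As $W\neq0$, the differential equation follows. The claim about solutions with $e\equiv0$ follows from (i). By (5), $\omega$ is smooth near $u=0$, and matching powers of $u$ in its differential equation gives (6). ∎

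### B. Identification of the OCV

**Theorem 1.** Under Assumption 1, two batteries of orders at most $n$ that are indistinguishable on these passes have the same OCV $f$ and the same total resistance $R_s+\sum_iR_i$ on $I$.

*Proof.* Mark the second battery by tildes, and set $F:=f-\tilde f$ and $\rho:=R_s-\tilde R_s$. Call an open interval $U\subset I$ *regular* if each $a_i-\tilde a_j$ vanishes either everywhere or nowhere on $U$. The boundary of a closed set is nowhere dense, so the regular intervals have dense union.

On a regular interval, let $b_1,\dots,b_m$ be the distinct rates of the two batteries, so that $m\le2n$. For a common rate $a_i=\tilde a_j$, take $(w_l,\gamma_l):=(v_i-\tilde v_j,g_i-\tilde g_j)$. For the other rates, take $(v_i,g_i)$ or $(-\tilde v_j,-\tilde g_j)$. Then (3) holds on each pass with $e=y-\tilde y=0$.

By Lemma 1(i), the last column of $\Delta(q,u_k)$ is a combination of the others. Thus $\Delta(q,\cdot)$ has $M_n$ distinct roots, while its degree is at most $n(2n-1)+2=M_n-1$. Hence $\Delta\equiv0$, and (5) gives $F=0$.

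By (6), the coefficient of $u$ in $\mathbf 1\cdot\omega=-\rho u$ gives $\rho+\sum_l\gamma_l/b_l=0$. This is the equality of the total resistances. Both equalities extend to $I$ by continuity. ∎

**Remark 1.** If $p$ is known and strictly increasing, as in [4], then $p^{-1}(f(q))=z_0-q/Q$. Nine currents over one interval therefore determine the SOC and the capacity of a second-order battery, whatever its five electrical maps are.

### C. Necessary Number of Currents

The degree count above is exact for $n\le2$. In this subsection, let $N:=2n$, and let $M:=3$ if $n=1$ and $M:=4n$ if $n\ge2$.

**Lemma 2.** On every compact interval $I$, there are smooth $a,\varphi:I\to\mathbb R^N$ with $0<a_1<\dots<a_N$ such that, with $D:=a^{-1}d/dq$,

$$
\mathbf 1\cdot D^j\varphi\equiv0\quad(1\le j\le M-2),\qquad \mathbf 1\cdot D^{M-1}\varphi\ \text{ has no zero.}
$$

*Proof.* For $n=1$, take $a=(1,2)$ and $\varphi=(q^2,-2q^2)$. Then $D\varphi=(2q,-2q)$ and $D^2\varphi=(2,-1)$.

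Let $n\ge2$ and $L:=M-2=2N-2$. An increasing affine change of $q$ leaves $D$ unchanged if $a$ is rescaled accordingly, so it suffices to work near $q=0$. We construct $a$ and $Y_0,\dots,Y_L$ with

$$
Y_j'=aY_{j+1},\qquad \sigma_j:=\mathbf 1\cdot Y_j\equiv0\qquad(0\le j<L),
$$

and $\mathbf 1\cdot Y_L(0)\ne0$. Any primitive $\varphi$ of $aY_0$ then has the required properties.

*Feedback.* Regard $(a,a',\dots,a^{(N-2)},Y_0,\dots,Y_{L-1})$ as the state of a control system with inputs $\nu:=a^{(N-1)}$ and $Y_L$. Let $k_j:=\min\{N,L-j\}$. For $1\le k\le k_j$, repeated differentiation gives

$$
\sigma_j^{(k)}=\sum_{l=1}^kB_{k,l}(a,a',\dots)\cdot Y_{j+l},
$$

where $B_{k,l}$ are the partial Bell polynomials. Here $B_{k,1}=a^{(k-1)}$ and $B_{k,k}=a^k$, and the others contain derivatives of order at most $k-2$. Thus $\sigma_j^{(k)}$ depends only on the state for $k<k_j$. The inputs enter $\sigma_j^{(k_j)}$ through

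$$
\begin{cases}
\nu\cdot Y_{j+1},&0\le j\le N-3,\\
\nu\cdot Y_{N-1}+a^N\cdot Y_L,&j=N-2,\\
a^{L-j}\cdot Y_L,&N-1\le j\le L-1.
\end{cases}
$$

Consider a state at which $Y_1,\dots,Y_{N-2}$ are independent and $a$ has distinct positive entries. Near it, the equations $\sigma_j^{(k_j)}=0$ can be enforced by a smooth feedback. Indeed, we take for $\nu$ the minimum-norm solution of the first group. The other $N$ equations then determine $Y_L$, since $a,a^2,\dots,a^N$ form a basis. The closed loop has a smooth local solution, and $\sigma_j\equiv0$ provided that $\sigma_j^{(k)}(0)=0$ for $k<k_j$.

*Initial state.* All quantities below are evaluated at $q=0$. Choose $0<a_1<\dots<a_N$, set $a'=\dots=a^{(N-3)}=0$, and let the derivative $a^{(N-2)}$ equal the power $a^{N-2}$. For $k\le k_j$, the derivatives of $\sigma_j$ reduce to

$$
\begin{aligned}
\sigma_j^{(k)}&=a^k\cdot Y_{j+k}\qquad(0\le k\le N-2),\\
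\sigma_j^{(N-1)}&=a^{N-2}\cdot Y_{j+1}+a^{N-1}\cdot Y_{j+N-1},\\
\sigma_j^{(N)}&=\nu\cdot Y_{j+1}+Na^{N-1}\cdot Y_{j+2}+a^N\cdot Y_{j+N}.
\end{aligned} \tag{7}
$$

Let $\eta_0,\dots,\eta_{N-1}$ be the basis dual to $\mathbf 1,a,\dots,a^{N-1}$. Set

$$
Y_0=0,\qquad Y_1=\eta_2+\eta_{N-2},\qquad Y_j=\eta_{j+1}\quad(2\le j\le N-2),
$$

$$
Y_{j+N-2}=-(a^{N-2}\cdot Y_j)\,\eta_{N-1}\quad(1\le j\le N-1). \tag{8}
$$

The vectors $Y_1,\dots,Y_{N-2}$ are independent. For $l<L$ and $k\le\min\{l,N-2\}$ we have $a^k\cdot Y_l=0$, so the first line of (7) vanishes when $k<k_j$. By (8), the second line vanishes for $j\le N-2$. All the required initial conditions hold.

*Value of $Y_L$.* Let $\tau:=a^{N-2}\cdot Y_1\in\{1,2\}$. We have $Y_{N-2}=\eta_{N-1}$ and $Y_2=\eta_3$. Since $N-2\ne3$, (8) gives

$$
Y_{N-1}=-\tau\eta_{N-1},\qquad Y_N=0,\qquad Y_{L-1}=0.
$$

By (7), the feedback equations with $j\ge N-1$ give $a^k\cdot Y_L=0$ for $1\le k\le N-1$. The equation with $j=N-3$ gives $\nu\cdot\eta_{N-1}=N\tau$. The one with $j=N-2$ then gives $a^N\cdot Y_L=N\tau^2$, so $Y_L\neq0$. As $\mathbf 1,a,\dots,a^{N-1}$ form a basis, $\mathbf 1\cdot Y_L\ne0$. ∎

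**Theorem 2.** Fix any compact interval $I$ and any non-zero currents $u_1,\dots,u_M$. Consider the record of $M$ trips, the $k$th being one pass across $I$ at current $u_k$. There exist two batteries of order $n$ on $I$ that are indistinguishable on this record, and whose OCV maps are strictly decreasing and differ at every level.

*Proof.* Take $a$, $\varphi$, $D$ from Lemma 2, and set

$$
r:=\prod_{l=1}^M(1+u_lD)\varphi,\qquad w^{[k]}:=u_k\prod_{l\ne k}(1+u_lD)\varphi.
$$

Then $(1+u_kD)w^{[k]}=u_kr$. This is the differential equation in (3) with $u=u_k$, $b=a$, and $\gamma=ar$. Expanding the product and using Lemma 2 gives

$$
\mathbf 1\cdot w^{[k]}=F-\rho u_k,\qquad \rho:=-\mathbf 1\cdot\varphi,\qquad F:=\Big(\prod_lu_l\Big)\mathbf 1\cdot D^{M-1}\varphi,
$$

and $F$ has no zero.

Adding a constant vector to $\varphi$ adds the same vector to $r$ and preserves Lemma 2. We may thus assume that $r_i>0$ for $i\le n$ and $r_i<0$ for $i>n$. Give the first battery the rates $a_i$, resistances $r_i$, and polarization voltages $w_i^{[k]}$, for $i\le n$. Give the second battery the rates $a_i$, resistances $-r_i$, and polarization voltages $-w^{[k]}_i$, for $i>n$. Choose positive series resistances with difference $\rho$, and strictly decreasing OCV maps with difference $F$. Then $y=\tilde y$ on every pass. ∎

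**Remark 2.** Theorem 2 is a worst-case statement, and it uses the freedom in the initial polarization. Particular batteries, or records with rests or other additional information, may need fewer currents.

### D. Identification of the Resistances and Capacitances

To recover the maps over the whole range, we assume that it is covered by passes.

**Assumption 2.** The interval $J$ is a finite union of intervals satisfying Assumption 1. The passes may differ from one interval to another.

A branch in steady state does not reveal its time constant. To express this for variable parameters, let $D_i:=a_i^{-1}d/dq$ and consider the formal series

$$
S_i(q,u):=\sum_{j\ge0}(-1)^j(D_i^jR_i)(q)\,u^{j+1}.
$$

A pass through $q$ is *settled* in branch $i$ at $q$ if $S_i(q,\cdot)$ is the Taylor series of a rational function whose value at the current of the pass is $v_i(q)$. For constant $R_i$, this means that $v_i=R_iu$ exactly.

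**Assumption 3.** For each branch of the true battery, the levels at which no pass is settled are dense in $J$.

This condition is generic in two separate senses.

**Lemma 3.** (i) For every battery and every choice of currents, Assumption 3 holds if the initial polarization voltages avoid a countable subset of $\mathbb R$. (ii) For any given rates, there is a residual set of positive maps $(R_1,\dots,R_n)$ in $C^\infty(J)^n$ for which Assumption 3 holds for all records and all initial polarization voltages.

*Proof.* Fix a branch $i$, a rational level $q$, and a pass through $q$. By (1), $v_i(q)$ is an affine function, with positive slope, of the initial value of $v_i$ on that trip. At most one initial value makes the pass settled at $q$. There are countably many such choices, which proves (i).

For (ii), let $t_j:=(-1)^j(D_i^jR_i)(q)$. This equals $(-a_i)^{-j}R_i^{(j)}(q)$ plus terms in lower derivatives. Hence $R_i\mapsto(t_0,\dots,t_{2k})$ is a continuous linear surjection, and $\det(t_{j+l})_{0\le j,l\le k}\ne0$ on an open dense set of maps. Intersect these sets over all $i$, $k$, and rational $q$. The coefficients of a rational series eventually satisfy a linear recurrence, so its Hankel determinants vanish for large $k$. On the intersection, no pass is therefore settled at a rational level. ∎

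For a jump of the current from $u^-$ to $u^+$ within a trip, call $(u^-+u^+)/2$ its *mean current*.

**Theorem 3.** Let the true battery have order $n$, and suppose that Assumptions 2 and 3 hold. Among all batteries of order at most $n$ that reproduce its voltage:

(i) The order, the OCV, and the time constants $R_iC_i$ are unique on $J$.

(ii) For $n=2$, the six maps $f,R_s,R_1,R_2,C_1,C_2$ are unique if and only if the record contains two jumps that differ in level or in mean current. In that case, the polarization voltages are unique as well.

(iii) For any $n$, all $2n+2$ maps are unique if $J$ is swept by $M_n$ passes with distinct currents, each starting from a rest at the same endpoint of $J$.

*Proof.* *Time constants.* Theorem 1 gives $F=0$ on $J$. Take a regular interval $U$ as in its proof, so that $\Delta\equiv0$ on $U$. Suppose that some $a_i$ differs from all $\tilde a_j$ on $U$. The corresponding component of $w$ is $w_l=v_i$, and by (6) the Taylor series of $\omega_l$ is $S_i$.

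For each $q\in U$, the polynomial $W(q,\cdot)$ is non-zero and has degree less than $M_n$. Some pass thus has $W(q,u_k)\ne0$, and Lemma 1(iii) gives $v_i(q)=\omega_l(q,u_k)$ on it. So some pass is settled at each level of $U$, contrary to Assumption 3. Every $a_i$ is therefore one of the $\tilde a_j$. The ordering of the rates and continuity give $a=\tilde a$ on $J$, which proves (i).

We can now use (3) on all of $J$, with $m=n$, $b=a$, $w=v-\tilde v$, $\gamma=g-\tilde g$, and $F=0$. Assumption 2 gives $\Delta\equiv0$ on $J$.

*Second order.* For $n=2$, we have $W=a_1-a_2\neq0$, and $c_0$, $c_1$ do not depend on $u$. Also $h_0=-\rho u$ and $h_1=-\rho'u^2-u\,\mathbf 1\cdot\gamma$. Hence $\omega=u\,r(q)+u^2s(q)$ for some smooth $r$, $s$. Matching powers of $u$ in Lemma 1(iii) gives

$$
\gamma=ar,\qquad r'=-as,\qquad s'=0,\qquad \mathbf 1\cdot s=0,\qquad \rho=-\mathbf 1\cdot r. \tag{9}
$$

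Thus $s=(\lambda,-\lambda)$ for a constant $\lambda$. We have $w=\omega$ on every pass. On a rest, $\mathbf 1\cdot w=0$ and its time derivative give $w=0=\omega(q,0)$. Since $w$ is continuous in time, a jump at level $q$ implies

$$
r(q)+(u^-+u^+)s=0. \tag{10}
$$

Two jumps at one level with different mean currents give $s=0$. Two jumps at different levels give two zeros of $\mathbf 1\cdot r$. Its derivative is $\lambda(a_2-a_1)$, so again $s=0$. Then $r$ is constant by (9) and zero by (10). It follows that $\gamma=0$, $\rho=0$, and $w=0$.

Conversely, suppose that all jumps, if any, have the same level and the same mean current. For any $\lambda$, choose the solution $r$ of $r'=-as$ so that (10) holds at every jump. Keep $f$ and $a$, and set

$$
\tilde R_i:=R_i-r_i,\qquad \tilde R_s:=R_s+\mathbf 1\cdot r,\qquad \tilde v:=v-ur-u^2s.
$$

Then $\tilde v$ is continuous by (10), and the new model produces the same $y$ by (9). For small $\lambda\ne0$, it is a different battery with positive elements. This proves (ii).

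*Passes from rest.* Let $q_0$ be the endpoint in (iii). During each rest, $\mathbf 1\cdot w=0$ is a sum of exponentials with distinct rates, so $w=0$ when the pass starts. Lemma 1(i) gives $h_j(q_0,u_k)=0$ for all $k$. For $j<n$, the degree of $h_j$ is less than $M_n$, so $h_j(q_0,\cdot)\equiv0$ and $\omega(q_0,\cdot)\equiv0$. For small $u\ne0$, $W$ has no zero on $J$, and therefore

$$
\omega_i(q,u)=\int_{q_0}^q\gamma_i(\xi)\exp\Big(-\frac1u\int_\xi^qa_i\Big)d\xi.
$$

The right side is entire in $1/u$. The left side is rational in $1/u$ and tends to zero as $u\to0$, by (6). An entire rational function that vanishes at infinity is zero. Hence $\omega\equiv0$, which gives $\gamma=0$ and $\rho=0$. ∎

**Remark 3.** Part (iii) covers the usual rate test, in which a cell is discharged from a rest at full charge at several constant currents. By Lemma 3(ii), nine such curves determine all six maps of a generic second-order battery over the range common to the curves.

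### E. Identification by Linear Least Squares

For $n=2$, the OCV can be computed without searching over maps. We eliminate $v$, as done for one branch in [5]. Define $\vartheta_1,\dots,\vartheta_4$ as functions of $q$ by

$$
\vartheta_1:=a_1+a_2,\qquad \vartheta_3:=a_1a_2,\qquad a'=-\vartheta_2a+\vartheta_4\mathbf 1.
$$

Let $P:=\mathbf 1\cdot v$ and $G:=\mathbf 1\cdot g$. On a pass,

$$
\dot P=-a\cdot v+uG,\qquad \ddot P=(a^2-ua')\cdot v-u\,a\cdot g+u^2G'.
$$

Using $a^2=\vartheta_1a-\vartheta_3\mathbf 1$, we obtain

$$
\ddot P+(\vartheta_1+\vartheta_2u)\dot P+(\vartheta_3+\vartheta_4u)P=u(\vartheta_1G-a\cdot g)+u^2(G'+\vartheta_2G).
$$

Substituting $P=f-R_su-y$ gives

$$
\ddot y+(\vartheta_1+\vartheta_2u)\dot y+(\vartheta_3+\vartheta_4u)y=\vartheta_5+\vartheta_6u+\vartheta_7u^2+\vartheta_8u^3, \tag{11}
$$

where all coefficients depend only on $q$, and $\vartheta_5=\vartheta_3f$. At $u=0$, this is a continuous-time form of the rest regression in [4]. Under Assumption 1, it gives nine linear equations for $\vartheta(q)\in\mathbb R^8$ at each level of $I$.

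**Theorem 4.** Let $n=2$ and suppose that Assumption 1 holds. On an open dense subset of $I$, every solution $\hat\vartheta$ of these nine equations satisfies $\hat\vartheta_5=\hat\vartheta_3f$. Solutions with $\hat\vartheta_3\ne0$ exist, and each gives $f=\hat\vartheta_5/\hat\vartheta_3$.

*Proof.* The true $\vartheta$ is a solution with $\vartheta_3>0$. The rank of the regression matrix is locally constant on an open dense set, and there its kernel has a smooth local basis. It suffices to show that $\zeta_3f-\zeta_5=0$ for each smooth kernel vector $\zeta(q)$.

Substituting $y$ and $\dot y$ from (1) into the homogeneous equations gives $c_0\cdot v=h_0$ on the nine passes, where now

$$
c_0:=(\zeta_3+\zeta_4u)\mathbf 1-(\zeta_1+\zeta_2u)a,
$$

and $h_0$ has degree at most three in $u$, with constant term $\zeta_3f-\zeta_5$. Apply (4) from these initial values, with $(b,\gamma)=(a,g)$. Then $c_j\cdot v=h_j$ on the passes, $\deg c_j\le j+1$, and $\deg h_j\le j+3$.

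By density, we may work on an interval where each of the four scalar coefficients of $c_0$ vanishes everywhere or nowhere. Form the matrix with rows $(c_j^\top,h_j)$, $j=0,1,2$. For each entry of $c_0$ that vanishes identically, delete its column and the last remaining row. The determinant has degree at most eight and nine roots, so it is zero.

If a remaining entry of $c_0$ is divisible by $u$, then so is its column, and we divide this column by $u$. At $u=0$, the remaining $c$-columns are non-zero multiples of $((-a_i)^j)_j$. The last column is $(\zeta_3f-\zeta_5,0,\dots)^\top$. As in (5), the determinant is a non-zero multiple of $\zeta_3f-\zeta_5$, which must therefore vanish. ∎

### F. Robustness of the OCV

The factor $V(b)$ in (5) is small when a fitted rate approaches a true one, which is the expected situation for a good fit. We show that the OCV is nevertheless uniformly stable. Assumption 3 is not needed.

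Fix $B\ge1$ and an integer $K>2n(n+1)$.

**Assumption 4.** The battery has order $n$. The maps $f,R_s,a_i,g_i$ have $C^K(J)$ norms at most $B$, with $a_1\ge1/B$ and $a_{i+1}-a_i\ge1/B$. On each pass of Assumption 1, $|v_i|\le B$ when the pass enters $I$.

**Theorem 5.** Suppose that Assumption 1 holds and that two batteries satisfy Assumption 4. If $|y-\tilde y|\le\varepsilon$ over $I$ on each of the $M_n$ passes, then

$$
\max_I|f-\tilde f|\le\Gamma\,\varepsilon^{\,1-2n(n+1)/K}, \tag{12}
$$

where $\Gamma$ depends only on $n$, $K$, $B$, the length $|I|$, and the currents.

*Proof.* We write $\lesssim$ for inequalities up to such constants. Let $N:=2n$ and $\|\chi\|_q:=\max_{j\le N}|\chi^{(j)}(q)|$. Let $e_k$ be $y-\tilde y$ on pass $k$, and set $E(q):=\max_k\|e_k\|_q$ and $\delta_{ij}:=a_i-\tilde a_j$. By (2), the polarization voltages and the $e_k$ are uniformly bounded in $C^K(I)$.

*Pointwise bound.* Fix $q\in I$, and call a pair $(i,j)$ *close* if $|\delta_{ij}(q)|<1/(2B)$. Each branch belongs to at most one close pair. Split the close pairs into two sets $\mathcal S$ and $\mathcal T$, with $\delta_{ij}(q)\ne0$ on $\mathcal T$. We claim that

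$$
|F(q)|\lesssim\Big(E(q)+\sum_{\mathcal S}\|\delta_{ij}\|_q\Big)\prod_{\mathcal T}\frac{\|\delta_{ij}\|_q}{|\delta_{ij}(q)|}. \tag{13}
$$

Use (3) with $b=(a,\tilde a)$, $w=(v,-\tilde v)$, and $\gamma=(g,-\tilde g)$. By (4), the entries of the column belonging to a rate are fixed polynomials in $u$, that rate, and its derivatives of order less than $N$. At $u=u_k$, the columns of $a_i$ and $\tilde a_j$ thus differ by $\lesssim\|\delta_{ij}\|_q$.

For each pair in $\mathcal S$, delete the column of $\tilde a_j$ and the last remaining row. Call the resulting determinant $\Delta_{\mathcal S}$. By Lemma 1(i), its last column at $u=u_k$ is a combination of the retained columns, plus a vector of norm $\lesssim E+\sum_{\mathcal S}\|\delta_{ij}\|_q$. Remove this combination, and subtract the two columns of each pair in $\mathcal T$. Hadamard's inequality gives

$$
|\Delta_{\mathcal S}(q,u_k)|\lesssim\Big(E+\sum_{\mathcal S}\|\delta_{ij}\|_q\Big)\prod_{\mathcal T}\|\delta_{ij}\|_q.
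$$

The proof of Lemma 1(ii) applies to $\Delta_{\mathcal S}$. Its degree is less than $M_n$, so Lagrange interpolation gives the same bound at $u=0$. On the other hand, retained rates that do not form a pair in $\mathcal T$ differ by at least $1/(2B)$. Formula (5) therefore gives $|F|\prod_{\mathcal T}|\delta_{ij}(q)|\lesssim|\Delta_{\mathcal S}(q,0)|$. This proves (13).

*Choice of levels.* The case $\varepsilon=0$ is Theorem 1. Since $|F|\le2B$, we may assume that $0<\varepsilon\le\min\{1,|I|^K\}$. Let $H\subset I$ be any closed interval of length $\ell:=\varepsilon^{1/K}$.

For $\chi\in\{F,e_k,\delta_{ij}\}$, let $T_\chi$ be its Taylor polynomial of degree $K-1$ at an endpoint of $H$. There is a constant $\Gamma_0\ge1$ such that $|\chi^{(j)}-T_\chi^{(j)}|\le\Gamma_0\varepsilon\ell^{-j}$ on $H$ for $j\le N$. By rescaling and the equivalence of norms on polynomials of degree less than $K$,

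$$
\|\chi\|_q\lesssim\ell^{-N}\big(\max_H|T_\chi|+\varepsilon\big),\qquad q\in H. \tag{14}
$$

In particular, $E\lesssim\varepsilon\ell^{-N}$ on $H$.

Take $(n^2+1)K$ equally spaced grid points spanning $H$. By Lagrange interpolation, there is $\Lambda=\Lambda(n,K)$ such that, for every polynomial $T$ of degree less than $K$, $\max_H|T|$ is at most $\Lambda$ times the maximum of $|T|$ over any $K$ grid points. Let $\mu_{ij}:=\max_H|T_{\delta_{ij}}|$. Fewer than $K$ grid points satisfy $|T_{\delta_{ij}}|<\mu_{ij}/\Lambda$. After discarding these for all $n^2$ pairs, at least $K$ points remain.

*Conclusion.* At a remaining point, put a close pair in $\mathcal T$ if $\mu_{ij}\ge2\Lambda\Gamma_0\varepsilon$, and in $\mathcal S$ otherwise. In the first case, $|\delta_{ij}(q)|\ge\mu_{ij}/(2\Lambda)$, and (14) gives $\|\delta_{ij}\|_q/|\delta_{ij}(q)|\lesssim\ell^{-N}$. In the second case, (14) gives $\|\delta_{ij}\|_q\lesssim\varepsilon\ell^{-N}$.

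There are at most $n$ close pairs, so (13) yields $|F|\lesssim\varepsilon\ell^{-N(n+1)}$ at $K$ grid points. The same bound holds for $T_F$ at these points, hence for $T_F$ and $F$ on all of $H$. Since $H$ was arbitrary and $\ell=\varepsilon^{1/K}$, we obtain (12). ∎

**Remark 4.** Theorem 5 also covers disturbances. Suppose that the voltage noise, additive disturbances in $\dot v$, and the error in the counted level are all bounded by $\overline d\le1$, with both levels in $J$. Since the maps are Lipschitz, the level error acts as a further disturbance of size $O(\overline d)$. By variation of constants, the undisturbed true model then fits the measured voltage over $I$ within $O(\overline d)$.

Among models satisfying Assumption 4, take any whose maximal misfit is within $\overline d$ of the infimum. It obeys (12) with $\varepsilon=O(\overline d)$. If $p$ is known and $p'\ge m_p>0$, then inverting $p$, after clipping to its range, estimates the SOC on $I$. Differencing at the endpoints estimates $1/Q$. These errors are at most $1/m_p$ and $2/(m_p|I|)$ times the bound (12). The fit is non-convex, and $\Gamma$ may be large for short intervals or clustered currents.

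## IV. ILLUSTRATIONS

We give two closed-form examples.

### A. Three Currents Do Not Determine a First-Order OCV

In normalized units on $I=[0,1]$, the proof of Theorem 2 with currents $1,2,3$ gives the following pair.

| | OCV | $R_s$ | $R_1$ | $a_1$ |
|---|---|---|---|---|
| First battery | $60-q$ | $1+q^2$ | $q^2+12q+22$ | $1$ |
| Second battery | $54-q$ | $1$ | $2q^2+12q+11$ | $2$ |

Take

$$
v=uq^2+2u(6-u)q+12,\qquad \tilde v=2uq^2+2u(6-u)q+6.
$$

Substitution gives $y=\tilde y$. For both batteries, the residual in (2) is $-2(u-1)(u-2)(u-3)$. They therefore produce identical voltages on three passes, although their OCV maps differ by $6$. By Theorem 1, adding a pass at any fourth current separates them, whatever its initial polarization.

### B. A Settled Branch Hides Its Capacitance

Consider a second-order battery with constant resistances and capacitances, as in [4]. Let nine trips sweep $J$ at distinct constant currents, each starting from $v_i=R_iu$. Add a tenth trip that stays in the first half of $J$ and has jumps at two different levels.

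On the nine sweeps, $v_i\equiv R_iu$ for any capacitance maps. A small smooth change of $C_1$ supported in the second half of $J$ thus leaves the whole record unchanged. Hence Assumption 3 cannot be dropped from Theorem 3. The OCV and the total resistance are still determined, by Theorem 1.

## V. CONCLUSION

We showed that finitely many constant-current passes determine the OCV of an isothermal Thévenin battery whose elements are unknown smooth functions of the charge, with non-crossing time constants. With unknown initial polarization, the exact worst-case number of currents is four for one branch and nine for two. Under a priori bounds, the OCV is Hölder stable. With full coverage and a generic non-degeneracy condition, two suitably different jumps determine the remaining maps of the second-order model.

For $n\ge3$, we have only placed the number of currents between $4n+1$ and $2n^2-n+3$. Error rates for the resistance and capacitance maps, temperature dependence, and performance on experimental data remain to be studied.
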